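\documentclass[aps,pre,onecolumn,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}

\def\bs{\bm{\sigma}}
\def\bx{\bm{\xi}}
\def\bz{\bm{\zeta}}
\def\bmu{\bm{\mu}}
\def\T{{\rm T}}
\def\E{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp limits on the return of zero synapses in a one-bit restricted Boltzmann machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A restricted Boltzmann machine with one hidden neuron and $N$ ternary synapses has been observed, on two datasets, to lose zero synapses as the data size grows. Here, we determine how far this observation extends to other data. We treat the exact Bayesian posterior with a uniform prior and independent examples from an arbitrary source, at fixed inverse temperature $\beta$ and in the limit of large $N$. As long as the data sizes are $o(N)$, multiplying the data size by at least $3\ln3/(3\ln3-1)\approx1.4356$ never raises the fraction of zero synapses. For every smaller factor above one, there are two-class sources on which the fraction does rise. We find all attainable pairs of mean fractions, and the largest rise is about $0.0171$. If the data size instead grows from $o(N)$ to $\alpha N$, the fraction is multiplied by at most $3/(1+2e^{-\alpha\beta^2/2})$, and this constant is also sharp. The upper bounds hold at finite $N$ with explicit error terms.
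\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Many synapses in real neural circuits are silent, as the theory of optimal supervised storage predicts~\cite{Brunel}. To study such synapses in unsupervised learning, Huang~\cite{Huang} added a zero state to the synapses of the one-bit restricted Boltzmann machine (RBM), a network with a single hidden neuron~\cite{HT,Huang17}. He computed the posterior fraction $\rho$ of zero synapses by message passing, for handwritten digits and for retinal activity. In both cases $\rho$ fell as the data size $M$ grew. For the digits, the steepest fall accompanied the appearance of a structured receptive field, and $\rho$ was proposed as an indicator of concept formation.

The value of such an indicator depends on whether the fall is a property of the machine or of the two datasets. Other theories of RBMs treat random weights~\cite{Barra}, data generated by a teacher~\cite{Hou,Theriault}, or externally imposed pruning~\cite{Mulet}, and do not address this question. In fact, when the teacher is drawn from the prior, the averaged posterior equals the prior, so the mean of $\rho$ stays at $1/3$. In learning theory, the prediction error of a misspecified model is known to be non-monotonic in some examples~\cite{Loog,Grunwald}, while monotonicity has been proved for several well-specified models~\cite{Sellke}. For the sparsity of synapses, we know of no earlier monotonicity theorem valid for all data sources.

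Here, we compare two data sizes $M<M'$ for independent examples from an arbitrary source, using the exact posterior with a uniform prior. At fixed temperature, and as the number $N$ of synapses diverges, the answer for $M'=o(N)$ is governed by the critical ratio
\begin{equation}\label{lstar}
\lambda_*=\frac{c}{c-1}\approx1.4356,\qquad c\equiv3\ln3 .
\end{equation}
If $M'/M\ge\lambda_*$, then $\rho$ does not rise, whatever the source. At every smaller ratio it can rise, already for mixtures of two product distributions, and we determine exactly by how much. When $M=o(N)$ but $M'$ is of order $N$, zero synapses can return in larger numbers, and we find the sharp factor by which $\rho$ can be multiplied.

Our argument builds on three known ideas. The data size acts as an inverse temperature for the mean log-likelihood, as in the high-temperature theory of learning~\cite{SST}. Gibbs measures of low complexity are close to mixtures of few product measures~\cite{CD,Austin}. Finally, a finite difference of free energies is a R\'enyi entropy~\cite{Baez}. The new steps are a comparison between the R\'enyi entropies of single synapses at two data sizes, its sharp conversion into a count of zeros, and the sources that attain the resulting bounds.

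%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem setting and mean-field inequalities}

A \emph{source} is any probability distribution on $\{\pm1\}^N$. A dataset $\{\bs^a\}_{a=1}^M$ consists of independent images drawn from it. Sampling with replacement from a fixed library of images is a special case. Put $w=\beta/\sqrt N$, where $\beta>0$ is the inverse temperature. With a uniform prior on $\bx\in\{0,\pm1\}^N$, the posterior of Ref.~\cite{Huang} is
\begin{equation}\label{post}
P_M(\bx)=\frac{e^{L_M(\bx)}}{Z_M},\qquad
L_M(\bx)=\sum_{a=1}^M\ln\cosh(w\bx^\T\bs^a)-\gamma|\bx|^2,\qquad \gamma=M\ln\cosh w .
\end{equation}
We write $\langle\cdot\rangle_M$ for the posterior average and $\E$ for the average over data. The fraction of zero synapses is $\rho_M=\frac1N\sum_iP_M(\xi_i=0)$, and its mean is $\bar\rho_M=\E\rho_M$. Errors will be measured by
\begin{equation}
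\epsilon=w\sqrt M=\beta\sqrt{M/N},
\end{equation}
which satisfies $\gamma\le\epsilon^2/2$. For a second data size $M'=\lambda M$ with $\lambda>1$, we write $\gamma'=\lambda\gamma$ and $\epsilon'=\sqrt\lambda\,\epsilon$. The two datasets come from the same source, and may be nested, independent, or coupled in any other way.

We restore the hidden activity $s_a=\pm1$ for each image. Equation~(\ref{post}) is then the marginal of
\begin{equation}\label{joint}
P_M(\bx,\bm s)=\frac{2^{-M}}{Z_M}\,e^{\bx^\T\bm h(\bm s)-\gamma|\bx|^2},\qquad \bm h(\bm s)=w\sum_as_a\bs^a .
\end{equation}
Given $\bx$, the hidden activities have the product law $Q_{\bx}(\bm s)\propto e^{\bx^\T\bm h(\bm s)}$. Given $\bm s$, the synapses are independent, and a synapse in field $h$ has the law
\begin{equation}
\pi_{h,\gamma}(\xi)=e^{h\xi-\gamma\xi^2-f_\gamma(h)},\qquad f_\gamma(h)=\ln(1+2e^{-\gamma}\cosh h).
\end{equation}
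Its probability of being zero is $r_\gamma(h)=e^{-f_\gamma(h)}$, and we call its entropy $S_\gamma(h)$. The subscript is dropped when $\gamma=0$. The function $f_\gamma$ is even and $1$-Lipschitz, and $f_\gamma\le f$. We have $\partial_\gamma r_\gamma=r_\gamma(1-r_\gamma)$, while $\partial_\gamma S_\gamma={\rm Cov}(\xi^2,\ln\pi_{h,\gamma})$ is at most $S_\gamma\le\ln 3$ in absolute value. Hence
\begin{equation}\label{gam}
0\le r_\gamma-r\le\gamma/4,\qquad |S_\gamma-S|\le\gamma\ln3 .
\end{equation}

For a given dataset, let $\nu_M$ be the law of $|h_i(\bm s)|$, with $i$ uniform and $\bm s$ drawn from Eq.~(\ref{joint}). Integrals are denoted by square brackets, so that $\rho_M=\nu_M[r_\gamma]$ exactly. Since $|h_i|\le wM$, at fixed $\beta$ the fraction stays near $1/3$ until $M$ is of order $\sqrt N/\beta$. The parameter $\epsilon$ remains small up to the much larger scale $N/\beta^2$. For the digits in Ref.~\cite{Huang}, these two scales are $56$ and $3136$, and the receptive field appears near $M=100$.

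Let $\ell(\bx)=\E L_M(\bx)/M$, which does not depend on $M$. For real $m>0$, define
\begin{equation}
F(m)=\frac1N\ln\sum_{\bx}e^{m\ell(\bx)},\qquad D_M^\pm=\frac1N\max_{\bx}\bigl\{\pm[L_M(\bx)-M\ell(\bx)]\bigr\}.
\end{equation}
Both $D_M^\pm$ are non-negative, as $\bx=0$ shows. Below, $H$ and $I$ denote Shannon entropy and mutual information.

\begin{lemma}\label{fluct}
We have $\E D_M^\pm\le2\epsilon$. For every dataset, $I(\bx;\bm s)\le N\epsilon$ under Eq.~(\ref{joint}).
\end{lemma}

\begin{proof}
Let $\theta_a$ be independent fair signs. By symmetrization, $N\,\E D_M^\pm\le2\,\E\max_{\bx}\sum_a\theta_a\ln\cosh(w\bx^\T\bs^a)$. By the contraction principle, this expectation does not decrease when the $1$-Lipschitz function $\ln\cosh$ is replaced by the identity (Lemmas 26.2 and 26.9 of Ref.~\cite{SSBD}). The result is $2w\sum_i\E|\sum_a\theta_a\sigma_i^a|\le2N\epsilon$.

For the second claim we reveal a noisy copy of $\bx$, a device taken from Refs.~\cite{Eldan,EM}. Let $\bm y=\bx+\bm g/\sqrt\epsilon$, where $\bm g$ is an independent standard Gaussian vector. Then $I(\bx;\bm s)\le I(\bx;\bm y)+I(\bx;\bm s|\bm y)$. A mutual information is at most the mean relative entropy of the conditional law with respect to any reference law. With the law of $\bm g/\sqrt\epsilon$ as reference, the first term is at most $\epsilon\langle|\bx|^2\rangle_M/2\le N\epsilon/2$. For the second term we take $Q_{\bm y}$ as reference. Since $(\ln\cosh)''\le1$, the relative entropy of $Q_{\bx}$ with respect to $Q_{\bm y}$ is at most $\frac12\sum_a[w(\bm y-\bx)^\T\bs^a]^2$. Its mean is $Mw^2N/(2\epsilon)=N\epsilon/2$.
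\end{proof}

Next, we compare the field distributions at two data sizes. Using $S=f-hf'$, define
\begin{equation}\label{renyi}
\psi_\lambda(h)=f(h)-\frac{f(\lambda h)}{\lambda}=\int_1^\lambda S(th)\,\frac{dt}{t^2},\qquad
R_\lambda=\frac{\lambda}{\lambda-1}\,\psi_\lambda,\qquad R_1=S .
\end{equation}
Thus $R_\lambda(h)$ is the R\'enyi entropy of order $\lambda$ of $\pi_{h,0}$. The function $\psi_\lambda$ is $1$-Lipschitz on $[0,\infty)$, because $0\le f'\le1$ there.

\begin{lemma}\label{compare}
There is a random variable $\mathcal E\ge0$ with $\E\mathcal E\le12\epsilon+2\gamma$ such that
\begin{equation}\label{cmpR}
\nu_{M'}[\psi_\lambda(h/\lambda)]\le\nu_M[\psi_\lambda(h)]+\mathcal E .
\end{equation}
Moreover,
\begin{equation}\label{cmpS}
\E\,\nu_{M'}[S]\le\E\,\nu_M[S]+5\epsilon+2\gamma'\ln3 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a dataset and $t>0$, and let $\bar{\bm h}(\bx)$ be the mean of $\bm h(\bm s)$ under $Q_{\bx}$. The Gibbs variational inequality for the sum over $\bm s$, with trial law $Q_{\bx}$, gives for every ternary $\bz$
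\[
L_M(\bz)\ge\bz^\T\bar{\bm h}(\bx)-\gamma N+H(Q_{\bx})-M\ln2 .
\]
Therefore
\[
\frac1t\ln\sum_{\bz}e^{tL_M(\bz)}\ge\frac1t\sum_if\bigl(t\bar h_i(\bx)\bigr)-\gamma N+H(Q_{\bx})-M\ln2 .
\]
Under $Q_{\bx}$, each $h_i$ has variance at most $\epsilon^2$, and $h\mapsto f(th)/t$ is $1$-Lipschitz. Averaging $\bx$ over the posterior yields
\[
\frac1t\ln\sum_{\bz}e^{tL_M(\bz)}\ge N\nu_M[f(th)/t]-N(\epsilon+\gamma)+H(\bm s|\bx)-M\ln2 .
\]
The left side is at most $N[F(tM)/t+D_M^+]$. On the other hand, averaging the logarithm of the marginal law of $\bm s$ gives
\[
\ln Z_M=N\nu_M[f_\gamma]+H(\bm s)-M\ln2,
\]
and $\ln Z_M\ge N[F(M)-D_M^-]$. We subtract, and use $f_\gamma\le f$ and $H(\bm s)-H(\bm s|\bx)\le N\epsilon$, to obtain
\begin{equation}\label{tangent}
\frac{F(tM)}t-F(M)\ge\nu_M\Bigl[\frac{f(th)}t-f(h)\Bigr]-\mathcal E_M,\qquad \mathcal E_M=2\epsilon+\gamma+D_M^++D_M^- .
\end{equation}
Apply this at size $M$ with $t=\lambda$, and at size $M'$ with $t=1/\lambda$. Dividing the second inequality by $\lambda$, we find
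\[
\nu_{M'}[\psi_\lambda(h/\lambda)]-\frac{\mathcal E_{M'}}\lambda\le F(M)-\frac{F(M')}\lambda\le\nu_M[\psi_\lambda]+\mathcal E_M .
\]
This is Eq.~(\ref{cmpR}) with $\mathcal E=\mathcal E_M+\mathcal E_{M'}/\lambda$. By Lemma~\ref{fluct}, $\E\mathcal E\le6\epsilon+6\epsilon/\sqrt\lambda+2\gamma$.

Equation~(\ref{cmpS}) involves only means, so we may take nested datasets. Put $e_M=\E\langle\ell\rangle_M$ and $\hat e_M=\E\langle L_M\rangle_M/M$, and let $\mathcal H_M=\E H(\bx)$ be the mean posterior entropy. For $\Lambda=L_{M'}-L_M$, Jensen's inequality gives
\[
\langle\Lambda\rangle_M\le\ln\langle e^\Lambda\rangle_M=-\ln\langle e^{-\Lambda}\rangle_{M'}\le\langle\Lambda\rangle_{M'} .
\]
The left side has mean $(M'-M)e_M$ by independence. The right side has mean $(M'-M)\hat e_{M'}$ by exchangeability. Thus $e_M\le\hat e_{M'}$. Lemma~\ref{fluct} gives $\hat e_M\le e_M+2N\epsilon/M$, and likewise at size $M'$, where $\epsilon'/M'\le\epsilon/M$. Hence $\hat e_M\le e_{M'}+4N\epsilon/M$. The variational inequality and the convexity of $\ln\sum\exp$ give
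\[
\mathcal H_{M'}+Me_{M'}\le NF(M)\le\E\ln Z_M=\mathcal H_M+M\hat e_M ,
\]
so that $\mathcal H_{M'}\le\mathcal H_M+4N\epsilon$. Finally, $H(\bx)=N\nu_M[S_\gamma]+I(\bx;\bm s)$, and similarly at size $M'$. Using $I\le N\epsilon$ at size $M$, $I\ge0$ at size $M'$, and Eq.~(\ref{gam}), we arrive at Eq.~(\ref{cmpS}).
\end{proof}

It remains to convert entropy into zero synapses. As $h$ runs over $[0,\infty]$, $r$ decreases from $1/3$ to $0$, and $S$ decreases from $\ln3$ to $0$. By Eq.~(\ref{renyi}), $R_\lambda(h)$ is a weighted average of $S(th)$ over $1\le t\le\lambda$. It is therefore non-increasing in $\lambda$, and jointly continuous on $[1,\infty)\times[0,\infty]$. For $0\le x\le1/3$, define
\begin{equation}\label{U}
U_\lambda(x)=\frac1c\max\bigl\{\nu[R_\lambda]:\ \nu[r]=x\bigr\},
\end{equation}
where $\nu$ ranges over probability laws on $[0,\infty]$. Equivalently, $U_\lambda$ is the least concave majorant of the curve $(r(h),R_\lambda(h)/c)$. It vanishes at $0$ and takes its maximum $1/3$ at $x=1/3$. We extend it by $U_\lambda(x)=1/3$ for $x>1/3$. The resulting function is concave and non-decreasing in $x$, and continuous in $(\lambda,x)$.

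\begin{lemma}\label{single}
(a) $U_1(r(h))=S(h)/c$.

(b) $c\,r(\lambda h)\le R_\lambda(h)$ for all $\lambda\ge1$ and $h\ge0$.

(c) If $\lambda\ge\lambda_*$, then $U_\lambda(x)=x$ on $[0,1/3]$. If $1\le\lambda<\lambda_*$, then $U_\lambda(x)>x$ on $(0,1/3)$.
\end{lemma}

\begin{proof}
From $f'=2r\sinh h$, $f''=2r^2(\cosh h+2)$, $S'=-hf''$ and $r'=-rf'$, we obtain
\begin{equation}\label{slope}
\frac{dS}{dr}=\frac{h(\cosh h+2)}{\sinh h}.
\end{equation}
The $h$-derivative of this ratio has the sign of $\frac12\sinh2h+2\sinh h-h-2h\cosh h$. This odd function has no linear term, and its coefficient of $h^k/k!$ is $2^{k-1}+2-2k\ge0$ for odd $k\ge3$. The slope thus increases with $h$, so $S$ is a concave function of $r$, which proves (a). Comparison with the chord gives $S\ge cr$. Hence $R_\lambda(h)\ge S(\lambda h)\ge c\,r(\lambda h)$, which is (b).

For (c), first take $\lambda=\lambda_*$, so that $R_\lambda=c\psi_\lambda$. The function $r-\psi_\lambda$ vanishes at $h=0$ and at $h=\infty$. Its derivative is $2r(h)^2r(\lambda h)\Theta(h)$, where
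\[
\Theta(h)=3\sinh\lambda h+4\sinh[(\lambda-1)h]-2\sinh[(2-\lambda)h]-2\sinh h-\sinh2h .
\]
For odd $k$, the coefficient of $h^k/k!$ in $\Theta$ is
\[
b_k=3\lambda^k+4(\lambda-1)^k-2(2-\lambda)^k-2-2^k .
\]
Since $4/3<\lambda_*<1.44$, we have $b_1=9\lambda-12>0$ and $b_3<9.3-10<0$. For $k\ge5$, we have $3\lambda^k<2^k$ and $4(\lambda-1)^k<2$, so $b_k<0$. Thus $\Theta(h)/h$ decreases from a positive value and changes sign once. The function $r-\psi_\lambda$ first increases and then decreases, so it is non-negative. This proves $R_\lambda\le cr$ at $\lambda_*$, and by monotonicity for all larger $\lambda$. Hence $U_\lambda(x)\le x$, and laws supported on $\{0,\infty\}$ give equality.

Now let $1<\lambda<\lambda_*$. As $h\to\infty$, we have $\psi_\lambda(h)\sim e^{-h}\sim r(h)$, so $R_\lambda/r\to\lambda/(\lambda-1)>c$. The concave function $U_\lambda(x)-x$ vanishes at both ends of $[0,1/3]$ and is positive somewhere. It is therefore positive on the whole open interval. The case $\lambda=1$ follows from $U_1\ge U_\lambda$.
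\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}

We first bound the return of zero synapses for an arbitrary source. Write $[x]_+=\max(x,0)$ and
\begin{equation}
\kappa=\frac{3}{1+2e^{-\gamma'}}\in(1,3).
\end{equation}
At fixed $\beta$, we have $\kappa\to1$ when $M'=o(N)$.

\begin{theorem}\label{upper}
For every $N$, every $\beta>0$, every source, and all integers $1\le M<M'=\lambda M$,
\begin{align}
\E\bigl[\rho_{M'}/\kappa-U_\lambda(\rho_M)\bigr]_+&\le\frac{13\lambda}{c(\lambda-1)}\,\epsilon,\label{main}\\
\bar\rho_{M'}&\le U_1(\bar\rho_M)+2\epsilon+\gamma'.\label{mainS}
\end{align}
In particular, if $M'\ge\lambda_*M$, then
\begin{equation}\label{mono}
\E\bigl[\rho_{M'}/\kappa-\rho_M\bigr]_+\le13\,\beta\sqrt{M/N}.
\end{equation}
\end{theorem}

\begin{proof}
The function $e^{-h}(\cosh h-1)=(1-e^{-h})^2/2$ increases for $h\ge0$. With $\tilde h=[h-\gamma']_+$, it follows that
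\[
\frac{\kappa}{3r_{\gamma'}(h)}=1+\frac{2(\cosh h-1)}{e^{\gamma'}+2}\ge1+\frac23e^{-\gamma'}(\cosh h-1)\ge1+\frac23(\cosh\tilde h-1)=\frac1{3r(\tilde h)} .
\]
We now use Lemma~\ref{single}(b), the Lipschitz property of $\psi_\lambda$, and $\gamma'/\lambda=\gamma$:
\[
\frac{r_{\gamma'}(h)}\kappa\le r(\tilde h)\le\frac{R_\lambda(\tilde h/\lambda)}c\le\frac{\lambda}{c(\lambda-1)}\bigl(\psi_\lambda(h/\lambda)+\gamma\bigr).
\]
Integrating against $\nu_{M'}$ and applying Eq.~(\ref{cmpR}) gives
\[
\frac{\rho_{M'}}\kappa\le\frac{\nu_M[R_\lambda]}c+\frac{\lambda(\mathcal E+\gamma)}{c(\lambda-1)} .
\]
The first term on the right is at most $U_\lambda(\nu_M[r])\le U_\lambda(\rho_M)$. If $\epsilon\le2/3$, then $\E\mathcal E+\gamma\le12\epsilon+3\epsilon^2/2\le13\epsilon$. If $\epsilon>2/3$, the right side of Eq.~(\ref{main}) exceeds one. This proves Eq.~(\ref{main}). For $\lambda\ge\lambda_*$, we have $\lambda/(\lambda-1)\le c$ and $U_\lambda(x)\le x$, which gives Eq.~(\ref{mono}).

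Finally, Eq.~(\ref{gam}), the bound $cr\le S$, and Eq.~(\ref{cmpS}) give
\[
\bar\rho_{M'}\le\frac{\E\,\nu_{M'}[S]}c+\frac{\gamma'}4\le\frac{\E\,\nu_M[S]}c+\frac{5\epsilon}c+\frac{11\gamma'}{12}.
\]
Since $\nu_M[S]/c\le U_1(\rho_M)$ and $U_1$ is concave, Eq.~(\ref{mainS}) follows.
\end{proof}

Equations~(\ref{main}) and (\ref{mono}) control typical datasets as well as averages, and their error terms involve only the smaller data size through $\epsilon$. We now show that the function $U_\lambda$, the factor $\kappa$, and the order of the error in Eq.~(\ref{mono}) are each optimal. The sources below depend on $N$, but one source always serves for both data sizes.

\begin{theorem}\label{sharp}
Fix $\beta>0$ and let $N\to\infty$.

(a) Let $\lambda\ge1$. Along sequences of sources and sizes with $M<M'=o(N)$ and $M'/M\to\lambda$, the possible limits of $(\bar\rho_M,\bar\rho_{M'})$ are exactly the pairs $(x,y)$ with
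\begin{equation}\label{region}
0\le x\le1/3,\qquad0\le y\le U_\lambda(x).
\end{equation}
Each such pair is the limit in probability of $(\rho_M,\rho_{M'})$ for equal mixtures of two product distributions.

(b) Let $\alpha,\delta>0$, $M=\lfloor N^{3/4}\rfloor$ and $M'=\lfloor\alpha N\rfloor$. There are sources for which $\bar\rho_M$ tends to some $x>0$ and
\[
\liminf\bar\rho_{M'}\ge\Bigl(\frac3{1+2e^{-\alpha\beta^2/2}}-\delta\Bigr)x .
\]

(c) There is an absolute constant $c_0>0$ with the following property. If $M=\lfloor\alpha N\rfloor$, $M'=4M$, and $\beta\sqrt\alpha>0$ is small enough, there are sources for which $\liminf(\bar\rho_{M'}/\kappa-\bar\rho_M)\ge c_0\beta\sqrt\alpha$.
\end{theorem}

By part (a) and Lemma~\ref{single}(c), a limiting rise at sublinear data sizes is possible if and only if $\lambda<\lambda_*$. The largest rise is $\max_x[U_1(x)-x]$. By Eq.~(\ref{slope}), it occurs at $x=r(h_*)$, where $h_*>0$ solves $h_*(\cosh h_*+2)=c\sinh h_*$. Numerically, $h_*\approx2.345$, and the fraction rises from $0.0867$ to $0.1038$, that is, by $0.0171$. The relative rise is unbounded, since $U_1(x)/x\to\infty$ as $x\to0$.

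The constructions share two ingredients. In what follows, $o(\cdot)$ terms are uniform in $\bx$ and hold in probability over the data. A \emph{template} is a vector $\bmu\in[-1,1]^N$, and an image drawn from it has independent pixels with means $\mu_i$. Suppose that the source uses this template with probability $\eta$, where $\eta M=o(N)$. Then
\begin{equation}\label{template}
\sum_{a\ \text{drawn from}\ \bmu}\ln\cosh(w\bx^\T\bs^a)=w\eta M\,|\bx^\T\bmu|+o(N).
\end{equation}
Indeed, $w\bx^\T\bs$ has variance at most $\beta^2$, so the mean of one term is within $\beta+\ln2$ of $w|\bx^\T\bmu|$. Given that the sum has $n$ terms, Lemma~\ref{fluct} bounds the mean uniform error by $4Nw\sqrt n+n(\beta+\ln2)+Nw|n-\eta M|$. Averaged over $n$, this is at most $5Nw\sqrt{\eta M}+\eta M(\beta+\ln2)=o(N)$.

The second ingredient identifies the winner among competing states. For a field vector $\bm h^j\in\mathbb R^N$, put
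\[
\Pi_j=\prod_i\pi_{h_i^j,\gamma},\qquad\Phi_j=\frac1N\sum_if_\gamma(h_i^j),\qquad\rho^{(j)}=\frac1N\sum_ir_\gamma(h_i^j).
\]

\begin{lemma}\label{select}
Let $j$ range over a fixed finite set, and let $G\subset\{0,\pm1\}^N$ satisfy $\Pi_j(G)\ge1/2$ for all $j$. Suppose that on $G$
\[
L_M(\bx)=\max_j\bx^\T\bm h^j-\gamma|\bx|^2+{\rm const}+o(N).
\]
Then, for every fixed $\delta>0$, the mean fraction of zeros under $P_M(\cdot|G)$ is within $o(1)$ of the convex hull of $\{\rho^{(j)}:\Phi_j\ge\max_k\Phi_k-\delta\}$.
\end{lemma}

\begin{proof}
Since $e^{\bx^\T\bm h^j-\gamma|\bx|^2}=e^{N\Phi_j}\Pi_j(\bx)$, we have
\[
P_M(\bx|G)\le e^{o(N)}\sum_je^{N(\Phi_j-\max_k\Phi_k)}\Pi_j(\bx).
\]
The excluded indices contribute total mass at most $e^{-\delta N+o(N)}$. Under each remaining $\Pi_j$, Hoeffding's inequality shows that the fraction of zeros deviates from $\rho^{(j)}$ by any fixed amount with exponentially small probability.
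\end{proof}

We begin with two classes of images. The hidden neuron can detect either what the classes share or what separates them, and we arrange for it to switch between the two.

\begin{proof}[Proof of Theorem~\ref{sharp}(a)]
Here $\epsilon,\gamma'\to0$, $\kappa\to1$, and $\bar\rho_M\le r_\gamma(0)\to1/3$. For $\lambda>1$, the necessity of Eq.~(\ref{region}) follows from Eq.~(\ref{main}) and the concavity and continuity of $U_\lambda$. For $\lambda=1$, it follows from Eq.~(\ref{mainS}).

Conversely, let $\lambda>1$, $0<x<1/3$ and $0<y<U_\lambda(x)$. By Eq.~(\ref{U}) and continuity, there is a law $\nu$ with finitely many atoms in $[0,\infty)$ such that $\nu[R_\lambda]>cy$ and $\nu[r]$ is as close to $x$ as we wish. Let $\nu'$ put mass $3y$ at $0$ and the rest at a large finite field. As this field grows, $\nu'[R_\lambda]\to cy$ and $\nu'[r(\lambda h)]\to y$. We may thus assume $\nu'[R_\lambda]<\nu[R_\lambda]$. The function
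\[
\Gamma(t)=\frac{\nu[f(th)]-\nu'[f(th)]}t
\]
then satisfies $\Gamma(1)-\Gamma(\lambda)=\nu[\psi_\lambda]-\nu'[\psi_\lambda]>0$.

Choose $d,d'\ge0$ with $\Gamma(\lambda)<d'-d<\Gamma(1)$. Multiply both laws by $1-\delta$, and add an atom of mass $\delta$ at $d/\delta$ to $\nu$ and at $d'/\delta$ to $\nu'$. As $\delta\to0$, this shifts $\Gamma(t)$ by $d-d'$, while the changes in $\nu[r]$ and $\nu'[r(\lambda h)]$ vanish. For small $\delta$, the modified laws therefore satisfy
\begin{equation}\label{cross}
\Gamma(1)>0>\Gamma(\lambda).
\end{equation}

Let $T$ be twice the largest atom of either law. Choose $\bm u,\bm v\in[0,1/2]^N$ such that the empirical laws of $Tu_i$ and $Tv_i$ converge to $\nu$ and $\nu'$. The source uses the templates $\bm u+\bm v$ and $\bm u-\bm v$ with equal probability. At data size $\lfloor tT/w\rfloor=O(\sqrt N)$, Eq.~(\ref{template}) gives
\[
L(\bx)=\frac{tT}2\bigl(|\bx^\T(\bm u+\bm v)|+|\bx^\T(\bm u-\bm v)|\bigr)+o(N)=tT\max\bigl(|\bx^\T\bm u|,|\bx^\T\bm v|\bigr)+o(N).
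\]
Apply Lemma~\ref{select} on the whole configuration space, with the four fields $\pm tT\bm u$ and $\pm tT\bm v$. Their values of $\Phi$ tend to $\nu[f(th)]$ and $\nu'[f(th)]$, respectively. By Eq.~(\ref{cross}), $\bm u$ wins at $t=1$ and $\bm v$ wins at $t=\lambda$. Hence $\rho_M\to\nu[r]$ and $\rho_{M'}\to\nu'[r(\lambda h)]$.

These pairs are dense in the region~(\ref{region}). Letting the parameters vary slowly enough with $N$ reaches every point of it, and letting $\lambda\downarrow1$ slowly covers the case $\lambda=1$.
\end{proof}

This example also bears on concept formation. At size $M$, the configurations with $|\bx^\T\bm v|\ge|\bx^\T\bm u|$ have total weight at most $e^{N\nu'[f]+o(N)}$, which is negligible compared with $Z_M$. A typical receptive field therefore responds to the two templates with the same sign. At size $M'$, the same argument shows that it responds with opposite signs. Thus the neuron can learn to distinguish the two classes while its fraction of zero synapses goes up.

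Next, we turn to data sizes of order $N$, where sampling noise in the fields no longer vanishes. Call the first $\lceil3N/4\rceil$ pixels the \emph{anchor}. Fix $K$ and put $\eta=N^{-1/8}$. The source uses each of the templates $\bmu^0,\dots,\bmu^K$ with probability $\eta$. On the anchor, $\bmu^0$ equals $1$ and the other templates vanish. With the remaining probability, the image equals $+1$ on the anchor, and all its other pixels equal one common fair sign. Let $n_\pm$ count the latter images according to this sign, and put
\[
W=w(n_++n_-),\qquad V=w(n_+-n_-),\qquad B=w\eta M .
\]
For $\lfloor N^{3/4}\rfloor\le M=O(N)$, we have $B\to\infty$ and $B=o(W)$, while $\gamma$ is bounded. The noise $V$ is asymptotically a centered Gaussian variable of variance $\epsilon^2$.

Let $A$ and $Y$ be the sums of the synapses on and off the anchor, so that $|Y|\le N/4$. By Eq.~(\ref{template}),
\begin{equation}\label{anchor}
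L_M(\bx)=\sum_\pm n_\pm\ln\cosh[w(A\pm Y)]+B\sum_{k=0}^K|\bx^\T\bmu^k|-\gamma|\bx|^2+o(N).
\end{equation}
To leading order this is $W\max(|A|,|Y|)+o(WN)$. Since $W\to\infty$, the configurations with $|A|<N/2$, of which there are at most $3^N$, have negligible posterior mass. By the symmetry $\bx\to-\bx$, we may condition on $G=\{A\ge N/2\}$. On $G$ we have $A\pm Y\ge N/4$ and $\bx^\T\bmu^0>0$, and the first sum in Eq.~(\ref{anchor}) equals $WA+VY+{\rm const}+o(N)$. Thus Lemma~\ref{select} applies, with states $\bm\tau\in\{\pm1\}^K$. The field on the anchor is $W+B$, so $\Pi_{\bm\tau}(G)\to1$ and the anchor contributes $o(1)$ to the fraction of zeros. Off the anchor, the fields are
\begin{equation}\label{fields}
h_i^{\bm\tau}=V+B\mu_i^0+B\sum_{k=1}^K\tau_k\mu_i^k .
\end{equation}
We divide these pixels into a \emph{free} block of size $pN+O(1)$ and $K$ \emph{control} blocks of size $qN+O(1)$, where $p+Kq=1/4$. The rounding is harmless because $B=o(N)$. We shall use $f_\gamma(h)=|h|-\gamma+o(1)$ as $|h|\to\infty$.

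To approach the factor $\kappa$, the field on the free block must nearly vanish in spite of the noise. We let the control blocks measure $V$ and subtract it.

\begin{proof}[Proof of Theorem~\ref{sharp}(b)]
Take $K\ge2$ and $p=1/(8K)$, so that $q>p$. Fix $\Delta>0$, and put $z_k=(2k-K-1)\Delta$ and $B'=w\eta M'$. Let $\bmu^0$ equal $-z_k/B'$ on control block $k$, and $0$ on the free block. For $k\ge1$, let $\bmu^k$ equal $1$ on control block $k$, $-\Delta/B'$ on the free block, and $0$ elsewhere.

At size $M$, the quantities $V$, $\gamma$ and $B/B'$ tend to zero. In every state the control fields diverge and the free field vanishes. Hence $\bar\rho_M\to x=p/3$.

At size $M'$, the field on control block $k$ is $V-z_k+B'\tau_k$, and the free field is $V-\Delta\sum_k\tau_k$. Up to a term independent of $\bm\tau$,
\[
\Phi_{\bm\tau}=q\sum_k\tau_k(V-z_k)+p\,f_{\gamma'}\Bigl(V-\Delta\sum_k\tau_k\Bigr)+o(1).
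\]
If $\tau_k(V-z_k)\le-\Delta$, then flipping $\tau_k$ raises $\Phi_{\bm\tau}$ by at least $2(q-p)\Delta-o(1)$. Every state within $(q-p)\Delta$ of the maximum therefore has $\tau_k={\rm sgn}(V-z_k)$ whenever $|V-z_k|\ge\Delta$. The thresholds are $2\Delta$ apart, so this covers all but at most one $k$. If $|V|\le K\Delta$, then $\Delta\sum_k{\rm sgn}(V-z_k)$ is within $\Delta$ of $V$. In that case, the free field of each such state is at most $3\Delta$ in absolute value. With $g$ a standard Gaussian variable, Lemma~\ref{select} gives
\[
\liminf\bar\rho_{M'}\ge3x\;r_{\alpha\beta^2/2}(3\Delta)\,\Pr\bigl(\beta\sqrt\alpha\,|g|\le K\Delta\bigr).
\]
The claim follows on choosing $\Delta$ small and then $K$ large.
\end{proof}

Finally, we let the noise decide whether the free block is frozen.

\begin{proof}[Proof of Theorem~\ref{sharp}(c)]
Put $\epsilon_0=\beta\sqrt\alpha$, $K=1$, $p=\epsilon_0/(2\ln3)$ and $B_1=w\eta M$. Take $\epsilon_0$ small enough that $p<q$. On the control block, set $\mu_i^0=-p/(2q)-\epsilon_0/B_1$ and $\mu_i^1=1$. On the free block, set $\mu_i^0=\mu_i^1=1/2$.

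At size $tM$, with $t\in\{1,4\}$, we have $B=tB_1$. The control field $V-t\epsilon_0-Bp/(2q)+B\tau$ diverges with sign $\tau$. The free field is $V+B$ for $\tau=+1$, and $V$ for $\tau=-1$. The two states thus have zero fractions $o(1)$ and $p\,r_\gamma(V)+o(1)$, where $\gamma$ now refers to size $tM$. The terms proportional to $B$ cancel in the difference
\begin{equation}\label{gap}
\Phi_+-\Phi_-=2q(V-t\epsilon_0)+p\,[V-\gamma-f_\gamma(V)]+o(1).
\end{equation}
In the limit $N\to\infty$, we have $V=\sqrt t\,\epsilon_0g$ in law and $\gamma=t\epsilon_0^2/2$. The limiting difference is strictly increasing in $g$, so it vanishes with probability zero. By Lemma~\ref{select}, $\bar\rho_{tM}$ converges to the expectation of $p\,r_\gamma(V)$ restricted to the event that this difference is negative.

Now let $\epsilon_0\to0$. For each $g$, the limiting difference divided by $\epsilon_0$ tends to $(\sqrt t\,g-t-1)/2$, while $r_\gamma(V)\to1/3$ and $\kappa\to1$. The event becomes $g<2$ for $t=1$, and $g<5/2$ for $t=4$. By dominated convergence,
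\[
\lim_{\epsilon_0\to0}\ \lim_{N\to\infty}\frac{\bar\rho_{4M}/\kappa-\bar\rho_M}{\epsilon_0}=\frac{\Pr(2<g<5/2)}{6\ln3}>0 .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

We have shown that the loss of zero synapses reported in Ref.~\cite{Huang} reflects a law of the one-bit RBM itself, with a finite resolution in the data size. At fixed temperature, large $N$ and sublinear data sizes, $44\%$ more data cannot raise their fraction, whereas $43\%$ more data can. In particular, the doubling of the data size used for the feature maps in Ref.~\cite{Huang} cannot reveal a rise in this limit, for any source.

The critical ratio has a simple meaning. A synapse in zero field carries entropy $\ln3$ and is zero with probability $1/3$, so it holds $3\ln3$ units of entropy per zero. A nearly frozen synapse holds $\lambda/(\lambda-1)$ units of R\'enyi entropy per zero. When one receptive field replaces another, Eq.~(\ref{cmpR}) prevents this entropy from growing. It can, however, be moved from many nearly frozen synapses to a few free ones. This creates zeros precisely when $\lambda/(\lambda-1)>3\ln3$.

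The results have several limitations. They concern the exact posterior, and not the fixed points of message passing. The explicit error terms are too large to be informative at $N=784$. The extremal sources are finely tuned, so they do not imply that rises are common in natural data. The optimality of $U_\lambda$ and that of $\kappa$ are shown by separate examples, the latter with a small initial fraction of zeros. We have not determined the full set of attainable pairs when either data size is of order $N$.

Finding that set is a natural next problem. Another is to determine the critical ratio for a prior that favors silent synapses, as the high silent fractions discussed in Ref.~\cite{Brunel} would suggest. With several hidden neurons, the normalization of the likelihood no longer factorizes over synapses, and we do not know whether a finite critical ratio exists.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
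\end{document}
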